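# A Discrete-Time Proof of the Type I Error Bound for Score-based Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2025) test conditional independence by learning a conditional score and running Langevin dynamics to draw null samples. Their main theorem states that the Type I error is asymptotically at most the nominal level. Its proof imports a continuous-time analysis of Langevin Monte Carlo with an inexact score. We give a short proof, under the same assumptions, that stays in discrete time. The sampler is compared with a Gibbs chain that preserves the target exactly. One application of the Gaussian log-Sobolev inequality bounds the score error and the discretization error together, and the law of total variance shows that the Gibbs chain mixes. The proof uses no stochastic calculus, no chaining and no existing convergence theorem for a sampler. It also gives one explicit choice of step size and running time that is valid for every distribution satisfying the assumptions.

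## 1 Introduction

A conditional independence (CI) test decides from data whether $X$ and $Y$ are independent given $Z$. When the law of $X$ given $Z$ is known, the conditional randomization test (CRT) [4] has exact level control: it redraws $X$ from that law and ranks the observed statistic among the redrawn ones. In practice the law has to be learned. The method SGMCIT of Ren et al. [14] learns its score by sliced score matching and then uses Langevin dynamics conditional sampling (LDCS).

The main theorem of [14] bounds the Type I error of SGMCIT by $\alpha+o_p(1)$ as the training sample grows. The hard part is the sampler. Score matching controls the score error only on average under the target, while the Langevin iterates follow other distributions. Ren et al. bridge this gap with a theorem of Lee, Lu and Tan [11], whose proof is substantial.

We bridge it directly. A Langevin step adds noise of variance $2h$, which we split into two halves. After the first half, an ideal chain would draw from the Bayes posterior of the point before the noise, and so would remain stationary. The Langevin chain draws from a Gaussian instead. The scores of these two laws differ by exactly the true score at the new point minus the estimated score at the old point. In the ideal chain both points have the target law, so this difference is easy to bound.

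**Contributions.**

- We prove the Type I error bound of [14] under its Assumptions 1–10, using only textbook facts.
- We replace the imported sampling theorem by two short computations and a truncation.
- We show that step size $(\log N)^{-2}$ and $\lceil(\log N)^3\rceil$ steps always suffice, where $N$ is the training size. We need no warm start and no constants that are uniform in $z$.

**Outline.** Sec. 2 discusses earlier work, and Sec. 3 fixes the setting. Sec. 4 describes the test and the comparison chain. Sec. 5 states the results, Sec. 6 compares proofs, and Sec. 7 concludes. The full proof of the main theorem is in Appendices A–C.

## 2 Related Work

### 2.1 Langevin Sampling with an Estimated Score

Three lines of work are relevant.

**Interpolation-based proofs.** These embed the chain in a continuous-time process and differentiate a divergence along it [17]. Lee, Lu and Tan [11, Theorem 2.1] do this in $\chi^2$-divergence for a uniformly accurate score. They then pass to an $L^2$-accurate score by excluding a bad set.

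**Girsanov-based proofs.** Chen et al. [5] bound the Kullback–Leibler (KL) divergence between path laws, with the expectation taken under the ideal process. Koehler, Lee and Vuong [10] apply this idea to the stationary Langevin diffusion. Theirs is the simplest earlier treatment of the sampling step that we know. We borrow from it the plan of comparing paths started at stationarity.

**The proximal sampler.** Our comparison chain is the proximal sampler of Lee, Shen and Tian [12]. Its contraction under a Poincaré inequality is due to Chen et al. [6]; see also [9]. A proof through the law of total variance appears in [18], so we claim no novelty for Lemma 3. Liang and Chen [13] observed that Langevin Monte Carlo is a proximal sampler whose backward step is replaced by a Gaussian. They evaluate the drift at the noisy point. We evaluate it at the point before the noise, which has the target law. We have not seen the resulting estimate, Lemma 2, elsewhere.

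### 2.2 Score Matching and Conditional Independence Testing

The integration by parts in Appendix A is due to Hyvärinen [8] and, in sliced form, to Song et al. [16]. The covering argument that follows it is classical. The bound on the excess level of a CRT by a total variation distance is due to Berrett et al. [2], and [14] uses it too. We reprove these steps to keep the paper self-contained.

## 3 Preliminaries

Let $X\in\mathbb R^d$ have conditional density $p(x|z)$ given $Z=z$. The null hypothesis is
$$\mathcal H_0:\ X\perp\!\!\!\perp Y\mid Z .$$
We use the precise form of the theorem, given in the appendix "Proof of Type I error Bound" of [14]. There is an i.i.d. test sample $(\boldsymbol X,\boldsymbol Y,\boldsymbol Z)=(X_i,Y_i,Z_i)_{i\le n}$ of fixed size $n$. There is also an independent i.i.d. training sample $(x_i,z_i)_{i\le N}$ from the same law, with $N\to\infty$.

We write $|\cdot|$ for the Euclidean norm and $d_{\rm TV}(P,Q)=\sup_A\{P(A)-Q(A)\}$. All functions and estimators are taken to be measurable. We use the following standard facts.

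- **(F1) Chain rule and Pinsker's inequality.** The KL divergence between the laws of two finite sequences is the sum of the divergences between their successive conditional laws, averaged under the first law. Also, $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}$.
- **(F2) Gaussian log-Sobolev inequality** [7]. If $\gamma$ is a Gaussian density with covariance $hI_d$ and $\nu$ is a positive $C^1$ density, then
$$\mathrm{KL}(\nu\|\gamma)\le\frac h2\int|\nabla\log\nu-\nabla\log\gamma|^2\,d\nu .$$
- **(F3) Log-Sobolev implies Poincaré** [1, Sec. 5.1]. If $\pi$ satisfies a log-Sobolev inequality, there is $C<\infty$ such that every smooth bounded $f$ with bounded gradient satisfies
$$\operatorname{Var}_\pi f\le C\int|\nabla f|^2\,d\pi. \tag{1}$$

## 4 Methodology

### 4.1 The Test of Ren et al.

**Score estimation.** Let $s_\theta(x,z)$, $\theta\in\Theta\subset\mathbb R^D$, be the score in $x$ of a model density $p(x,z;\theta)$. Put
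$$\ell_\theta(x,z,v)=v^T\nabla_xs_\theta(x,z)\,v+\tfrac12\big(v^Ts_\theta(x,z)\big)^2 .$$
The estimator $\hat\theta$ minimizes
$$\widehat{\mathcal J}_\theta=\frac1{Nm}\sum_{i\le N}\sum_{j\le m}\ell_\theta(x_i,z_i,v_{ij}).$$
Here the $v_{ij}$ are i.i.d. copies of a random vector $v$ that is independent of the data.

**Sampling.** Given $z$, LDCS starts from $U_0\sim p_0=\mathcal N(0,I_d)$ and performs $K$ steps
$$U_{k+1}=U_k+h\,s_{\hat\theta}(U_k,z)+\sqrt{2h}\,\xi_k, \tag{2}$$
with independent standard Gaussians $\xi_k$. Write $T=Kh$, and let $p_{T;N}(\cdot|z)$ be the law of $U_K$ given $\hat\theta$.

**Testing.** Independent runs of (2) at $Z_1,\dots,Z_n$ produce $B$ vectors $\boldsymbol X^{(1)},\dots,\boldsymbol X^{(B)}$. For a real statistic $\rho$, the $p$-value is
$$\hat p=\frac{1+\sum_{b=1}^B\mathbf 1\{\rho(\boldsymbol X^{(b)},\boldsymbol Y,\boldsymbol Z)\ge\rho(\boldsymbol X,\boldsymbol Y,\boldsymbol Z)\}}{1+B}.$$

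### 4.2 The Comparison Chain

Let $\pi$ be a positive $C^1$ density on $\mathbb R^d$ with score $g=\nabla\log\pi$. Let $\hat s:\mathbb R^d\to\mathbb R^d$ be any measurable map, and set
$$\varepsilon^2=\int|\hat s-g|^2\,d\pi .$$
In the application, $\pi=p(\cdot|z)$ and $\hat s=s_{\hat\theta}(\cdot,z)$.

If $U\sim\pi$ and $W\sim\mathcal N(U,hI_d)$, then $U$ given $W=w$ has density
$$r(u|w)\propto\pi(u)\,e^{-|u-w|^2/(2h)} .$$
We define two laws $P$ and $Q$ for a sequence $(U_0,W_0,U_1,\dots,W_{K-1},U_K)$. Under both, $U_0\sim\pi$, and $W_k\sim\mathcal N(U_k,hI_d)$ given the past. They differ only in the law of $U_{k+1}$ given the past:
$$P:\ \ U_{k+1}\sim r(\cdot|W_k),\qquad\qquad Q:\ \ U_{k+1}\sim\mathcal N\big(W_k+h\hat s(U_k),\,hI_d\big). \tag{3}$$

Under $Q$ the two Gaussian noises add, so $(U_k)$ is the Langevin chain with drift $\hat s$, started from $\pi$.

Under $P$, induction shows that every $U_k$ has law $\pi$, and that $U_k$ and $U_{k+1}$ are conditionally i.i.d. given $W_k$. We write $G$ for the transition operator of $(U_k)$ under $P$.

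## 5 Theoretical Results

The assumptions are those of [14], with the same numbers. The first eight concern score estimation.

**Assumption 1 (Regularity of scores).** For all $z$ and $\theta$, the maps $s_\theta(\cdot,z)$ and $\nabla_x\log p(\cdot|z)$ are differentiable and square integrable under $p(\cdot|z)$.

**Assumption 2 (Regularity of projections).** $\mathbb E|v|^2<\infty$, and the least eigenvalue $\lambda$ of $\mathbb E[vv^T]$ is positive.

**Assumption 3 (Boundary condition).** For all $z$ and $\theta$, $s_\theta(x,z)p(x|z)\to0$ as $|x|\to\infty$.

**Assumption 4 (Identifiability).** The true density is $p(x,z;\theta^*)$ for a unique $\theta^*\in\Theta$. In particular, $s_{\theta^*}(x,z)=\nabla_x\log p(x|z)$.

**Assumption 5 (Positiveness).** All model densities are positive.

**Assumption 6 (Compactness).** $\Theta$ is compact.

**Assumption 7 (Lipschitz continuity).** In Frobenius norm, $\nabla_xs_\theta(x,z)$ and $s_\theta(x,z)s_\theta(x,z)^T$ are Lipschitz in $\theta$. Their constants $L_1(x,z)$ and $L_2(x,z)$ are square integrable under the law of $(X,Z)$.

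**Assumption 8 (Moments of projections).** $\mathbb E\|vv^T\|_F^2=\mathbb E|v|^4<\infty$.

Define the score error
$$e(\theta,z)=\int|s_\theta(x,z)-s_{\theta^*}(x,z)|^2\,p(x|z)\,dx .$$
Below, $Z$ is always independent of $\hat\theta$.

**Theorem 1 (Score error).** *Under Assumptions 1–8, $\mathbb E\,e(\hat\theta,Z)=O(N^{-1/(D+2)})$, uniformly in $m$.*

*Sketch of proof.* The excess population loss dominates the score error, and a finite net of $\Theta$ controls the excess loss. The full proof is in Appendix A.

The next two lemmas show that the chains in (3) are close and that the ideal one mixes. They hold for every $h>0$.

**Lemma 2 (Closeness).** *If $g$ is $L$-Lipschitz, then $\mathrm{KL}(P\|Q)\le T(\varepsilon^2+2dL^2h)$.*

**Lemma 3 (Mixing).** *If $\pi$ satisfies (1), then $\operatorname{Var}_\pi(Gf)\le(1+h/C)^{-1}\operatorname{Var}_\pi f$ for every bounded measurable $f$.*

The last two assumptions make these lemmas applicable.

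**Assumption 9 (Smoothness).** For each $z$, $\log p(\cdot|z)$ is $C^1$ with an $L_z$-Lipschitz gradient.

**Assumption 10 (Log-Sobolev inequality).** For each $z$, $p(\cdot|z)$ satisfies a log-Sobolev inequality. We write $C_z$ for the resulting constant in (1).

Let $h=h_N$ and $K=K_N$ be any deterministic sequences such that
$$T\to\infty,\qquad Th\to0,\qquad TN^{-1/(D+2)}\to0. \tag{4}$$
For example, $h=(\log N)^{-2}$ and $K=\lceil(\log N)^3\rceil$ satisfy (4).

**Theorem 4 (Error bound of conditional distribution).** *Under Assumptions 1–10 and (4),*
$$\delta_N:=\mathbb E\,d_{\rm TV}\big(p_{T;N}(\cdot|Z),\,p(\cdot|Z)\big)\longrightarrow0 .$$

*Sketch of proof.* Reweight both chains by a truncation of $p_0/\pi$, and apply Lemmas 2 and 3 and Theorem 1. Appendix B proves the two lemmas and the theorem in full.

**Theorem 5 (Type I error bound).** *Suppose that $\mathcal H_0$, Assumptions 1–10 and (4) hold. For every test size $n$, every $B$, every statistic $\rho$ and every $\alpha\in(0,1)$, as $N\to\infty$,*
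$$\mathbb P(\hat p\le\alpha\mid\hat\theta)\le\alpha+o_p(1)\qquad\text{and}\qquad\mathbb P(\hat p\le\alpha)\le\alpha+n\delta_N=\alpha+o(1).$$

*Sketch of proof.* Replacing the observed $\boldsymbol X$ by a generated copy makes the test valid, at an average cost of at most $n\delta_N$. The full proof is in Appendix C.

**Remark.** Theorem 5 is the main theorem of [14], with its choice of $h$ and $T$ made explicit. Our proof does not pass through two intermediate statements of [14], namely consistency of $\hat\theta$ and the error bound at a fixed $z$. Appendix D derives these from the same estimates.

## 6 Comparison with Existing Proofs

The middle column describes the sampling argument one would obtain by following [10], which does not itself treat CI testing.

| Step | [14], through [11] | Following [10] | This paper |
|---|---|---|---|
| Auxiliary process | Continuous interpolation of a modified chain | Langevin diffusion and a continuous interpolation | Gibbs chain (3) |
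| Score and discretization errors | Bad set and a $\chi^2$ differential inequality | Girsanov's theorem and moment bounds along the diffusion | One use of (F2) |
| Mixing | The same differential inequality | Spectral gap of the diffusion semigroup | Law of total variance |

No diffusion has to be constructed or shown to be stationary, and no change of measure on continuous paths has to be justified. On the statistical side, one finite net replaces symmetrization, chaining, parameter consistency and the continuous mapping step.

The proof in [14] also uses finite suprema over $z$ of $L_z$, of the log-Sobolev constant and of $\chi^2(p_0\|p(\cdot|z))$. Assumptions 1–10 do not imply these bounds. The last quantity is infinite already for $p(\cdot|z)=\mathcal N(0,\tfrac12I_d)$. Our proof needs none of them.

We do not reproduce the finer quantitative conclusions of [11], which Theorem 5 does not require.

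## 7 Conclusion and Future Work

The validity of SGMCIT follows from comparing its sampler with an exactly stationary Gibbs chain, entirely in discrete time. The bound $\alpha+n\delta_N$ also allows the test size to grow, provided that $n\delta_N\to0$. Useful rates for $\delta_N$ in high dimension remain to be found. They will need more than a small $L^2$ score error, in view of the lower bounds of Cao et al. [3].

## Appendix

- Appendix A: Proof of the Score Error Bound.
- Appendix B: Proof of the Sampling Error Bound.
- Appendix C: Proof of the Type I Error Bound.
- Appendix D: Consistency and Bounds at a Fixed $z$ (not needed for Theorem 5).

## A Proof of the Score Error Bound

**Proof of Theorem 1.** Put $\Lambda=|v|^2(L_1+L_2)$. By Assumptions 7 and 8,
$$|\ell_\theta-\ell_{\theta'}|\le\Lambda\,|\theta-\theta'|,\qquad\mathbb E\Lambda^2<\infty. \tag{5}$$
Hence the set $\mathcal Z_0=\{z:\mathbb E[\Lambda\mid Z=z]<\infty\}$ has probability one.

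*Integration by parts.* Fix $z\in\mathcal Z_0$, $\theta$ and $v\ne0$. Let $\psi=s_\theta-s_{\theta^*}$ and $F(x)=(v^T\psi(x,z))\,p(x|z)$. Since $\nabla_xp=s_{\theta^*}p$,
$$v^T\nabla F=\big[v^T(\nabla_x\psi)v+(v^T\psi)(v^Ts_{\theta^*})\big]\,p=\big[\ell_\theta-\ell_{\theta^*}-\tfrac12(v^T\psi)^2\big]\,p .$$
This function is integrable in $x$, by Assumption 1 and the choice of $z$. On each line parallel to $v$, the function $F$ is differentiable and tends to $0$ at both ends, by Assumption 3.

The fundamental theorem of calculus holds for everywhere differentiable functions with integrable derivative [15, Theorem 7.21]. With Fubini's theorem it gives $\int v^T\nabla F\,dx=0$. Averaging over $v$ yields
$$\mathbb E[\ell_\theta-\ell_{\theta^*}\mid Z=z]=\tfrac12\,\mathbb E[(v^T\psi)^2\mid Z=z]\ge\tfrac\lambda2\,e(\theta,z). \tag{6}$$

*A finite net.* Let $R(\theta)=\mathbb E[\ell_\theta-\ell_{\theta^*}]$ and $\widehat R(\theta)=\widehat{\mathcal J}_\theta-\widehat{\mathcal J}_{\theta^*}$. By (5), $\widehat R(\theta)$ is an average of $N$ i.i.d. terms with mean $R(\theta)$ and variance at most $\operatorname{diam}(\Theta)^2\,\mathbb E\Lambda^2$.

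For $0<t\le1$, choose a $t$-net of $\Theta$ with $O(t^{-D})$ points. On the net, bound the largest squared deviation by the sum of the squared deviations. Off the net, use (5). This gives
$$\mathbb E\sup_\theta|\widehat R(\theta)-R(\theta)|\le O\big(\sqrt{t^{-D}/N}\big)+2t\,\mathbb E\Lambda .$$
Take $t=N^{-1/(D+2)}$. Using (6) and $\widehat R(\hat\theta)\le0$, we obtain
$$\tfrac\lambda2\,\mathbb E\,e(\hat\theta,Z)\le\mathbb ER(\hat\theta)\le\mathbb E\sup_\theta|\widehat R(\theta)-R(\theta)|=O(N^{-1/(D+2)}). \tag{7}$$
This proves the theorem. ∎

## B Proof of the Sampling Error Bound

**Proof of Lemma 2.** At a point $u$, the two transition densities in (3) have scores
$$g(u)-\frac{u-W_k}{h}\qquad\text{and}\qquad\hat s(U_k)-\frac{u-W_k}{h}.$$
Their difference is $g(u)-\hat s(U_k)$. By the chain rule and (F2),
$$\mathrm{KL}(P\|Q)\le\frac h2\sum_{k<K}\mathbb E_P|g(U_{k+1})-\hat s(U_k)|^2\le h\sum_{k<K}\Big(L^2\,\mathbb E_P|U_{k+1}-U_k|^2+\varepsilon^2\Big).$$
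The second step adds and subtracts $g(U_k)$ and uses $U_k\sim\pi$.

Under $P$, the vectors $U_k-W_k$ and $U_{k+1}-W_k$ are conditionally i.i.d. given $W_k$, and the first has law $\mathcal N(0,hI_d)$. Therefore
$$\mathbb E_P|U_{k+1}-U_k|^2=2dh-2\,\mathbb E_P\big|\mathbb E_P[U_k-W_k\mid W_k]\big|^2\le2dh .$$
Substituting this bound and using $T=Kh$ proves the lemma. ∎

**Proof of Lemma 3.** Let $\varphi(w)=\int f(u)\,r(u|w)\,du$. Then $\varphi$ is bounded, $\varphi(W_0)=\mathbb E_P[f(U_0)\mid W_0]$, and
$$Gf(u)=\mathbb E\,\varphi(u+\sqrt h\,\xi),\qquad\xi\sim\mathcal N(0,I_d).$$
Differentiating the Gaussian kernel shows that $Gf$ is smooth, with bounded gradient given by
$$\sqrt h\,\nabla Gf(u)=\mathbb E[\xi\,\varphi(u+\sqrt h\,\xi)] .$$
The constant $1$ and the coordinates of $\xi$ are orthonormal, so Bessel's inequality gives
$$h\,|\nabla Gf(u)|^2\le\operatorname{Var}\big(\varphi(W_0)\mid U_0=u\big).$$
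By the law of total variance and (1),
$$\operatorname{Var}_\pi f\ge\operatorname{Var}\varphi(W_0)\ge\operatorname{Var}_\pi(Gf)+h\int|\nabla Gf|^2\,d\pi\ge\Big(1+\frac hC\Big)\operatorname{Var}_\pi(Gf).$$
This proves the lemma. ∎

**Proof of Theorem 4.**

*Changing the initial law.* Let $\pi$ satisfy the hypotheses of both lemmas. Let $p_T$ be the law after $K$ Langevin steps with drift $\hat s$, started from $p_0$. For $M\ge1$, put
$$a=\min(p_0/\pi,\,M),\qquad\tau(M)=1-\int a\,d\pi=\int(p_0-M\pi)_+\,dx .$$
Since $0\le a\le M$, every Borel set $A$ satisfies
$$\begin{aligned}
p_T(A)&\ge\mathbb E_Q[a(U_0)\mathbf 1_A(U_K)]\\
&\ge\mathbb E_P[a(U_0)\mathbf 1_A(U_K)]-M\,d_{\rm TV}(P,Q)\\
&=(1-\tau(M))\,\pi(A)+\operatorname{Cov}_\pi(a,\,G^K\mathbf 1_A)-M\,d_{\rm TV}(P,Q).
\end{aligned}$$
By Cauchy–Schwarz and Lemma 3, the covariance is at most $M(1+h/C)^{-K/2}$ in absolute value. Moreover, $(1+h/C)^K\ge T/C$. Pinsker's inequality and Lemma 2 bound $d_{\rm TV}(P,Q)$. Taking the supremum of $\pi(A)-p_T(A)$ over $A$ gives
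$$d_{\rm TV}(p_T,\pi)\le\tau(M)+M\Big(\sqrt{C/T}+L\sqrt{dTh}+\varepsilon\sqrt T\Big). \tag{8}$$

*Passing to the limit.* Apply (8) with $\pi=p(\cdot|z)$ and $\hat s=s_{\hat\theta}(\cdot,z)$, and write $\tau_z$ for $\tau$. Set
$$\Delta_N(z)=\mathbb E\,d_{\rm TV}\big(p_{T;N}(\cdot|z),p(\cdot|z)\big),\qquad e_N(z)=\mathbb E\,e(\hat\theta,z).$$
Average (8) over $\hat\theta$ and use Jensen's inequality. Since $T\to\infty$ and $Th\to0$, we get, for all $z$ and $M$,
$$\limsup_{N\to\infty}\Big(\Delta_N(z)-M\sqrt{Te_N(z)}\Big)\le\tau_z(M). \tag{9}$$
The expression in parentheses is at most $1$, so the reverse Fatou lemma applies when we integrate over $z$. Also, $\mathbb E\sqrt{Te_N(Z)}\to0$ by Theorem 1 and (4). Hence
$$\limsup_{N\to\infty}\delta_N\le\mathbb E\,\tau_Z(M).$$
Since $p(x|z)>0$, the right side tends to $0$ as $M\to\infty$, by dominated convergence. ∎

## C Proof of the Type I Error Bound

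**Proof of Theorem 5.** Condition on $(\hat\theta,\boldsymbol Y,\boldsymbol Z)$. The vectors $\boldsymbol X,\boldsymbol X^{(1)},\dots,\boldsymbol X^{(B)}$ are then independent. Under $\mathcal H_0$ the first has law $\bigotimes_ip(\cdot|Z_i)$. Each of the others has law $\bigotimes_ip_{T;N}(\cdot|Z_i)$.

Replace $\boldsymbol X$ by a further independent generated copy $\boldsymbol X^{(0)}$. This changes the probability of any event by at most
$$S_N=\sum_{i=1}^nd_{\rm TV}\big(p_{T;N}(\cdot|Z_i),\,p(\cdot|Z_i)\big).$$

After the replacement, the statistics $\rho_b=\rho(\boldsymbol X^{(b)},\boldsymbol Y,\boldsymbol Z)$, $0\le b\le B$, are i.i.d. Call an index $b$ *extreme* if $\#\{c:\rho_c\ge\rho_b\}\le\alpha(B+1)$. The test rejects exactly when $0$ is extreme.

There are at most $\alpha(B+1)$ extreme indices, because the count for an extreme index with the least statistic includes all of them. By symmetry, $0$ is extreme with probability at most $\alpha$. Thus, for the original test,
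$$\mathbb P(\hat p\le\alpha\mid\hat\theta,\boldsymbol Y,\boldsymbol Z)\le\alpha+S_N .$$
By Theorem 4, $\mathbb ES_N=n\delta_N\to0$. Taking expectations gives the unconditional bound. Markov's inequality gives $\mathbb E[S_N\mid\hat\theta]=o_p(1)$, which proves the conditional bound. ∎

## D Consistency and Bounds at a Fixed $z$

Only this appendix uses the uniqueness of $\theta^*$. We read it as a statement about the conditional model, that is, $p(x,z;\theta)=p(x|z;\theta)p(z)$. This reading is needed because a score in $x$ carries no information about the law of $Z$.

**Proposition 6.** *Under Assumptions 1–10, the following hold.*

1. *$\hat\theta\to\theta^*$ in probability, and $\eta_N:=\mathbb E|\hat\theta-\theta^*|\to0$.*
2. *Suppose that (4) holds and that $T$ grows slowly enough for $T\eta_N\to0$. Then $d_{\rm TV}(p_{T;N}(\cdot|z),p(\cdot|z))=o_p(1)$ for every $z$ in the probability-one set $\mathcal Z_0$.*
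3. *Suppose that $s_\theta(x,z)$ is continuous in $\theta$, as the continuous mapping step of [14] presupposes. For every $z$ and $\kappa>0$, there is a fixed pair $(h,K)$ such that*
$$\mathbb P\big\{d_{\rm TV}(p_{T;N}(\cdot|z),p(\cdot|z))\le\kappa\big\}\to1 .$$
*If $L_z$, $C_z$ and $\chi^2(p_0\|p(\cdot|z))$ are bounded in $z$, as in the proof in [14], one pair serves all $z$.*

**Proof.** *Part 1.* By (5) and (6), $R$ is continuous and nonnegative. Suppose that $R(\theta)=0$. By (6), the continuous scores $s_\theta(\cdot,z)$ and $s_{\theta^*}(\cdot,z)$ agree for almost every $z$. The normalized conditional densities then agree, so $\theta=\theta^*$.

By compactness, $R$ is bounded away from zero outside each neighbourhood of $\theta^*$. Now (7) and Markov's inequality give convergence in probability. Since $\Theta$ is bounded, $\eta_N\to0$.

*Part 2.* By (5) and (6), $e_N(z)\le(2/\lambda)\,\mathbb E[\Lambda\mid Z=z]\,\eta_N$. Hence $Te_N(z)\to0$. Letting $M\to\infty$ in (9) gives $\Delta_N(z)\to0$.

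*Part 3.* Apply (8) with the true score, so that $\varepsilon=0$. Choose $M$, then $T$, then $h=T/K$, so that the bound is at most $\kappa/2$.

With $(h,K)$ fixed, the density of the path in (2) is $p_0$ times a finite product of Gaussian densities. It is therefore pointwise continuous in $\theta$. By Scheffé's lemma, the law of $U_K$ is continuous in $\theta$ in total variation, and Part 1 gives the claim.

Finally, $(t-M)_+\le t^2/(4M)$ implies
$$\tau_z(M)\le\frac{1+\chi^2(p_0\|p(\cdot|z))}{4M}.$$
Under the stated bounds, the choices of $M$, $T$ and $h$ can thus be made independently of $z$. ∎
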